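\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{itemsep=0.0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\newcommand{\R}{\mathbb R}
\newcommand{\oR}{\overline{\mathbb R}}
\newcommand{\cN}{\mathcal N}
\newcommand{\hM}{\widehat M}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ph}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\s}{\,\square\,}
\newcommand{\h}{\hfill$\square$\medskip}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
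\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf\large An Exact Qualification Condition\\ for the Near Convexity of Optimal Value Functions}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Huy, Nam and Yen proved that a nearly convex objective and a nearly convex constraint mapping have a nearly convex optimal value function under a relative interior qualification condition. We replace this condition, together with the assumption on the constraint mapping, by one that is necessary and sufficient for the conclusion to hold for all nearly convex objectives with a given domain. We obtain similar characterizations for the Fenchel conjugate formula and for the version of the theorem in locally convex spaces. Without any qualification condition, we compute the largest duality gap of Lipschitz objectives exactly. This gap is comparable to the amount by which our condition fails, with a logarithmic factor in the dimension that cannot be avoided.\\[1ex]
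{\bf Key words.} Nearly convex function, optimal value function, qualification condition, Fenchel conjugate, duality gap.\\[1ex]
{\bf AMS subject classifications.} 49J53, 90C31, 90C46, 52A27}

\section{Introduction}

Nearly convex sets, that is, sets with a dense convex subset, entered analysis through the work of Minty and Rockafellar on maximally monotone operators \cite{Minty,R1970}. Their calculus, its extension to functions and set-valued mappings, and its use in duality were developed in \cite{bmw,bkw,mmw,NTY}. A nearly convex set can be arbitrary on its relative boundary, so this calculus usually requires the relative interiors of the data to meet.

A basic object of the theory is the optimal value function
\begin{equation}\label{mf}
\mu_f(x)=\inf\{f(x,y)\mid y\in F(x)\},\quad x\in\R^n,
\end{equation}
of an objective $f\colon\R^n\times\R^p\to\oR$ and a constraint mapping $F\colon\R^n\tto\R^p$. Huy, Nam and Yen \cite[Theorem~5.2]{HNY} proved that $\mu_f$ is nearly convex if $f$ is proper and nearly convex, $F$ is nearly convex, and
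\begin{equation}\label{QC}
\ri(\dom f)\cap\ri(\gph F)\neq\emptyset.
\end{equation}
Under the same hypotheses they computed the subdifferential and the Fenchel conjugate of $\mu_f$. Long, Mordukhovich, Nam and White \cite[Theorem~4.4(b)]{LMNW} proved a counterpart of the near convexity theorem in locally convex spaces, using interiors. The recent papers \cite{TY,THHH} also work under conditions of the type \eqref{QC}. All of these conditions are only sufficient.

In this paper, we find the weakest condition on $D=\dom f$ and $F$ that guarantees the near convexity of $\mu_f$. For an arbitrary mapping $F$, put
\begin{equation}\label{M}
M(x)=\{y\in F(x)\mid (x,y)\in D\},\qquad M_0(x)=\{y\in F(x)\mid (x,y)\in\ri D\}.
\end{equation}
Let $\hM$ be the mapping whose graph is $\co(\gph M)$, and let $U=\ri(\co(\dom M))$. Apart from the trivial case where $\dom M$ has at most one point, we prove that $\mu_f$ is nearly convex for every proper nearly convex $f$ with domain $D$ {\em if and only if}
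\begin{equation}\label{Q}
\hM(x)\subset\overline{M_0(x)}\quad\mbox{for all }x\in U.\tag{Q}
\end{equation}
Condition \eqref{Q} is strictly weaker than \eqref{QC} even for nearly convex $F$. It can hold when the intersection $\epi f\cap(\gph F\times\R)$, on which the proofs in \cite{HNY,LMNW} rest, is not nearly convex.

We also prove a quantitative form of this equivalence. Let $\gamma(x)$ be the largest duality gap $\mu_f(x)-\mu_f^{**}(x)$ among the objectives that are $1$-Lipschitz in $y$ on $\ri D$, and let $e(x)$ be the excess of $\hM(x)$ over $M_0(x)$. We give an exact formula for $\gamma(x)$ and show that
\[
\sup_U\gamma\le\sup_U e\le\big(2+\lfloor\log_{d+1}q\rfloor\big)\sup_U\gamma,
\]
where $d$ and $d+q$ are the dimensions of $\dom M$ and $\gph M$, with $d,q\ge1$. The factor on the right is optimal when $q\le d$, and it never exceeds the optimal factor by more than~$2$.

Several of our tools have precedents. Fiacco and Kyparisis \cite{FK} used relaxed convexity properties of $F$, such as convexity tested only at distinct parameters, as sufficient conditions for the convexity of $\mu_f$. Xu and Yang \cite{XY} penalized the distance to the graph of an affine mapping to prove a converse of Pr\'ekopa's theorem; our test functions are of this kind, with an extra boundary term. The reduction to combinations of $d+1$ points is familiar from duality gap estimates \cite{AE,BT}. Grouping convex combinations to obtain logarithmic bounds, and using the entropy to show their sharpness, are ideas from the Hyers--Ulam theory of approximate convexity \cite{CP,Cholewa,DHR1,DHR2}. The additional difficulty here is that $\mu_f$ detects only combinations of points lying over affinely independent parameters, whereas \eqref{Q} also involves combinations inside a single set $M(x)$, and $M$ has no continuity property.

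Section~2 collects preliminary facts, and Section~3 resolves the difficulty just described. The characterization of near convexity is proved in Section~4. Section~5 treats conjugates and subgradients, Section~6 contains the duality gap estimates, and Section~7 deals with locally convex spaces.

Our notation follows \cite{HNY,r}. We write $\oR=[-\infty,\infty]$, and we denote by $\overline\Omega$, $\co\Omega$, $\delta_\Omega$ and $\sigma_\Omega$ the closure, convex hull, indicator function and support function of a set $\Omega$. The symbol $\square$ stands for infimal convolution. We use the conventions $\inf\emptyset=\infty$ and $\dist(y,\emptyset)=\infty$.

\section{Preliminaries on Near Convexity and Convex Hulls}

This section restates near convexity in terms of convex hulls and records a form of Carath\'eodory's reduction.

A set $\Omega\subset\R^k$ is {\em nearly convex} if $C\subset\Omega\subset\overline C$ for some convex set $C$. A function or a set-valued mapping is {\em nearly convex} if its epigraph or its graph, respectively, has this property. The {\em convex hull} of $\ph\colon\R^k\to\oR$ is its greatest convex minorant
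\[
(\co\ph)(z)=\inf\{\lambda\mid(z,\lambda)\in\co(\epi\ph)\}.
\]
Its domain is $\co(\dom\ph)$, and $\co(\epi\ph)$ lies between the strict epigraph and the epigraph of $\co\ph$. The following facts are standard; compare \cite{bkw,mmw}.

\begin{Lemma}\label{hull} Let $\Omega\subset\R^k$, $\ph\colon\R^k\to\oR$, and $W=\ri(\co(\dom\ph))$.
\begin{enumerate}
\item $\Omega$ is nearly convex if and only if $\ri(\co\Omega)\subset\Omega$. In this case $\ri\Omega=\ri(\co\Omega)$.
\item $\ph$ is nearly convex if and only if $\ph=\co\ph$ on $W$.
\item We always have $\co\ph=\ph^{**}$ on $W$.
\end{enumerate}
\end{Lemma}
{\bf Proof.} (a) If $C\subset\Omega\subset\overline C$ with $C$ convex, then $C\subset\co\Omega\subset\overline C$, so $\ri(\co\Omega)=\ri C\subset\Omega$. For the converse, take $C=\ri(\co\Omega)$. The last assertion follows because $\Omega$ and $\co\Omega$ have the same affine hull.

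(b) Let $g=\co\ph$. The convex sets $\co(\epi\ph)$ and $\epi g$ have the same closure. By \cite[Lemma~7.3]{r}, their common relative interior is $\{(z,\lambda)\in W\times\R\mid g(z)<\lambda\}$. This set lies in $\epi\ph$ exactly when $\ph\le g$ on $W$, so (a) applies.

(c) This follows from \cite[Theorems~7.2, 7.4 and~12.2]{r}, since $\ph^*=g^*$. \h

By (a) and \cite[Theorem~6.1]{r}, a nearly convex set $\Omega$ obeys the {\em segment principle}: $[a,b)\subset\ri\Omega$ whenever $a\in\ri\Omega$ and $b\in\overline\Omega$.

Given a nonempty nearly convex set $D$, let $\cN(D)$ be the class of proper nearly convex functions with domain $D$. If $f\in\cN(D)$ and $g=\co f$, then Lemma~\ref{hull} and \cite[Theorems~7.2 and~10.1]{r} show that
\begin{equation}\label{fg}
g\le f,\quad g\mbox{ is finite on }\co D,\quad g=f\mbox{ on }\ri D,\quad f|_{\ri D}\mbox{ is continuous}.
\end{equation}
We construct members of $\cN(D)$ as follows. If $\psi$ is a finite convex function and $b$ is a finite nonnegative function that vanishes on $\ri D$, then
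\begin{equation}\label{test}
\psi+b+\delta_D\in\cN(D).
\end{equation}
Indeed, this function agrees on $\ri D$ with its convex minorant $\psi$, so Lemma~\ref{hull}(b) applies.

\begin{Lemma}\label{vertex} Let $x,x_1,\dots,x_N$ be points of a real vector space, not necessarily distinct, and let
\[
\Lambda=\Big\{\lambda\in\R^N_+\;\Big|\;\sum_i\lambda_i=1,\ \sum_i\lambda_ix_i=x\Big\}.
\]
Then every element of $\Lambda$ is a convex combination of elements $\nu\in\Lambda$ for which the family $(x_i)_{\nu_i>0}$ is affinely independent.
\end{Lemma}
{\bf Proof.} The polytope $\Lambda$ is the convex hull of its extreme points. If $\beta\ne0$ is an affine dependence of $(x_i)_{\nu_i>0}$, then $\nu\pm t\beta\in\Lambda$ for small $t>0$, and so $\nu$ is not extreme. \h

\section{Simplicial Hulls of Set-Valued Mappings}

In this section, we show that combinations over affinely independent parameters control all convex combinations in the graph of a mapping. In view of Section~7, we let $X$ and $Y$ be arbitrary real vector spaces and measure distances in $Y$ by a seminorm $\|\cdot\|$.

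Let $M,M_0\colon X\tto Y$ satisfy $M_0(x)\subset M(x)$ for all $x$, and define $\hM$ by $\gph\hM=\co(\gph M)$. Assume that $\dom M$ has at least two points, so that the subspace $V$ parallel to $\aff(\dom M)$ is nontrivial. Fix a set $U\subset\co(\dom M)$ such that
\begin{equation}\label{open}
x\in U,\ h\in V\quad\Longrightarrow\quad x+th\in U\ \mbox{ for all small }t>0.
\end{equation}

\begin{Definition}{\rm The {\em simplicial hull} of $M$ is the mapping $T\colon X\tto Y$ whose value $T(x)$ consists of all points $y$ that have a representation
\begin{equation}\label{rep}
(x,y)=\sum_{i=0}^k\lambda_i(x_i,y_i),\qquad \lambda_i>0,\quad\sum_{i=0}^k\lambda_i=1,\quad y_i\in M(x_i),
\end{equation}
in which $k\ge1$ and $x_0,\dots,x_k$ are affinely independent.}
\end{Definition}

In such a representation every $x_i$ is different from $x$. The excluded case $k=0$ of \eqref{rep} describes the points of $M(x)$.

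\begin{Lemma}\label{T} We have $\hM(x)=\co(M(x)\cup T(x))$ for all $x\in X$, and $T(x)\ne\emptyset$ for all $x\in U$.
\end{Lemma}
{\bf Proof.} The inclusion $\supset$ is clear. For the reverse one, write $(x,y)\in\gph\hM$ as a convex combination of points of $\gph M$ and apply Lemma~\ref{vertex} to their first components.

Now let $x\in U$ and choose $x'\in\dom M$ with $x'\ne x$. By \eqref{open}, we have $x+t(x-x')\in\co(\dom M)$ for some $t>0$. Hence $x$ is a convex combination of points of $\dom M$ in which $x'$ has positive weight. By Lemma~\ref{vertex}, there is such a combination whose points are affinely independent and have positive weights. It has at least two points because $x'\ne x$. Choosing an element of $M$ over each of them gives a point of $T(x)$. \h

The next theorem is the main tool of the paper. Its proof moves points lying over one parameter to nearby parameters in general position, where they can be combined.

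\begin{Theorem}\label{key} Let $\ve\in[0,\infty)$ and suppose that
\begin{equation}\label{eps}
\dist(y,M_0(x))\le\ve\quad\mbox{for all }x\in U\mbox{ and }y\in T(x).
\end{equation}
Let $m\ge1$ and $B$ be integers with $2\le B\le1+\dim V$. If $x\in U$ and $y$ is a convex combination of at most $B^m$ points of $M(x)\cup T(x)$, then
\[
\dist(y,M_0(x))\le(m+1)\ve.
\]
\end{Theorem}
{\bf Proof.} Lemma~\ref{T} and \eqref{eps} give $U\subset\dom M_0$. Fix $x\in U$ and define, for $r\ge0$,
\[
A_r=\Big\{y\in Y\;\Big|\;\limsup_{t\downarrow0}\dist(y,M_0(x+th))\le r\ \mbox{ for all }h\in V\setminus\{0\}\Big\}.
\]

We first claim that
\begin{equation}\label{step1}
M(x)\cup T(x)\subset A_\ve.
\end{equation}
Let $y$ be given by \eqref{rep} with $k\ge0$ and affinely independent $x_0,\dots,x_k$, and let $h\in V\setminus\{0\}$. By \eqref{open} and \eqref{eps}, it suffices to find $v\in Y$ such that $y+tv\in T(x+th)$ for all small $t>0$. If $h$ is parallel to $\aff\{x_0,\dots,x_k\}$, then $k\ge1$ and $h=\sum_i\beta_ix_i$ with $\sum_i\beta_i=0$. The weights $\lambda_i+t\beta_i$ are positive for small $t$, so $v=\sum_i\beta_iy_i$ works. Otherwise, choose $s>0$ with $x'=x+sh\in U$, and choose $y'\in M_0(x')$. The points $x_0,\dots,x_k,x'$ are affinely independent. Thus
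\[
(1-t/s)y+(t/s)y'\in T(x+th)\quad\mbox{for }0<t<s,
\]
and $v=(y'-y)/s$ works. This proves \eqref{step1}.

Our second claim is that every convex combination $y$ of at most $B$ points of $A_r$ satisfies
\begin{equation}\label{step2}
y\in A_{r+\ve}\quad\mbox{and}\quad\dist(y,M_0(x))\le r+\ve.
\end{equation}
Write $y=\sum_{j=1}^k\alpha_jw_j$ with $w_j\in A_r$ and positive weights $\alpha_j$. Repeating a point if necessary, we may assume that $2\le k\le B$. Choose affinely independent $u_1,\dots,u_k\in V$ and put $\bar u=\sum_j\alpha_ju_j$. Then $u_j\ne\bar u$ for every $j$. Given any $h\in V$, possibly zero, we can therefore choose $s>0$ so that all the vectors
\[
h_j=h+s(u_j-\bar u),\quad j=1,\dots,k,
\]
are nonzero. These vectors are affinely independent, and $\sum_j\alpha_jh_j=h$. Let $\eta>0$. For all small $t>0$ we have $x+th\in U$, and there are points $w_j(t)\in M_0(x+th_j)$ with $\|w_j(t)-w_j\|<r+\eta$. The point $\sum_j\alpha_jw_j(t)$ belongs to $T(x+th)$ and lies within $r+\eta$ of $y$. By \eqref{eps},
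\[
\dist(y,M_0(x+th))\le r+\eta+\ve.
\]
Since $\eta$ is arbitrary, the cases $h\ne0$ and $h=0$ give the two parts of \eqref{step2}.

Finally, a convex combination of at most $B^j$ points is a convex combination of at most $B$ convex combinations, each involving at most $B^{j-1}$ of those points. Starting from \eqref{step1} and applying \eqref{step2} successively for $j=1,\dots,m$ completes the proof. \h

\section{Characterization of Near Convexity of Optimal Value Functions}

This section proves that \eqref{Q} is the exact qualification condition. In Sections~4--6, $D\subset\R^n\times\R^p$ is a nonempty nearly convex set, $F\colon\R^n\tto\R^p$ is arbitrary, and norms are Euclidean. The mappings $M$ and $M_0$ are given by \eqref{M}, and $U=\ri(\co(\dom M))$. This set satisfies \eqref{open}, and it is the projection of $\ri(\gph\hM)$ onto $\R^n$ by \cite[Theorem~6.6]{r}.

For every $f\in\cN(D)$ we have $\dom\mu_f=\dom M$. Hence, by Lemma~\ref{hull},
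\begin{equation}\label{crit}
\mu_f\mbox{ is nearly convex}\quad\Longleftrightarrow\quad\mu_f=\co\mu_f\mbox{ on }U.
\end{equation}
If $\dom M$ has at most one point, then $\mu_f$ is convex and there is nothing to study.

Let $\cN_1(D)$ consist of the functions $f\in\cN(D)$ such that $|f(x,y)-f(x,y')|\le\|y-y'\|$ whenever $(x,y),(x,y')\in\ri D$. The lemma below supplies our test objectives.

\begin{Lemma}\label{probe} Let $y\in T(x)$ and $c>0$. Then there exists $f\in\cN_1(D)$ such that
\[
(\co\mu_f)(x)=0\quad\mbox{and}\quad\mu_f(x)\ge\min\{c,\dist(y,M_0(x))\}.
\]
\end{Lemma}
{\bf Proof.} Represent $y$ as in the definition of $T(x)$. By affine independence, there is an affine mapping $a\colon\R^n\to\R^p$ with $a(x_i)=y_i$ for all $i$. Then $a(x)=y$. Let $b(u,v)=c$ if $u=x$ and $(u,v)\notin\ri D$, and let $b(u,v)=0$ otherwise. By \eqref{test}, the nonnegative function
\[
f(u,v)=\|v-a(u)\|+b(u,v)+\delta_D(u,v)
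\]
belongs to $\cN_1(D)$. Since $x_i\ne x$, we have $f(x_i,y_i)=0$. Thus $\mu_f(x_i)=0$ for all $i$, and $(\co\mu_f)(x)=0$. On the other hand, $f(x,v)=\|v-y\|$ for $v\in M_0(x)$, while $f(x,v)\ge c$ for all other $v\in F(x)$. \h

We can now prove our first main result.

\begin{Theorem}\label{main} Suppose that $\dom M$ has at least two points. Then the following assertions are equivalent:
\begin{enumerate}
\item $\mu_f$ is nearly convex for every $f\in\cN(D)$.
\item $T(x)\subset\overline{M_0(x)}$ for all $x\in U$.
\item Condition \eqref{Q} holds.
\item The mapping $x\mapsto\overline{M_0(x)}$ is nearly convex, and $\gph M\subset\overline{\gph M_0}$.
\end{enumerate}
If they hold, then for all $f\in\cN(D)$ and $x\in U$ we have
\begin{equation}\label{relax}
\mu_f(x)=\mu_f^{**}(x)=\inf\{(\co f)(x,y)\mid y\in\hM(x)\}.
\end{equation}
\end{Theorem}
{\bf Proof.} The implication (a)$\Rightarrow$(b) follows from \eqref{crit} and Lemma~\ref{probe} with $c=1$. The implication (b)$\Rightarrow$(c) follows from Lemma~\ref{T} and Theorem~\ref{key} with $\ve=0$, $B=2$ and $m$ large.

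Assume (c). Let $f\in\cN(D)$ and $g=\co f$. Define $\nu(x)=\inf\{g(x,y)\mid y\in\hM(x)\}$ for $x\in\R^n$. Since $g$ and $\gph\hM$ are convex, $\nu$ is a convex minorant of $\mu_f$. Thus
\begin{equation}\label{sand}
\nu\le\co\mu_f\le\mu_f.
\end{equation}
Fix $x\in U$ and $y\in\hM(x)$. By \eqref{Q}, there exists $y_0\in M_0(x)$. For $0<t<1$ put $y_t=(1-t)y+ty_0$. Then $(x,y_t)\in\ri D$ by the segment principle, and $y_t\in\hM(x)\subset\overline{M_0(x)}$. Since $\{x\}\times M_0(x)\subset\ri D$, the continuity in \eqref{fg} gives the first inequality in
\[
\mu_f(x)\le f(x,y_t)=g(x,y_t)\le(1-t)g(x,y)+tg(x,y_0).
\]
Letting $t\downarrow0$ and then taking the infimum over $y$, we get $\mu_f(x)\le\nu(x)$. So equality holds in \eqref{sand} on $U$. This proves (a) by \eqref{crit}, and \eqref{relax} by Lemma~\ref{hull}(c).

It remains to compare (c) and (d). Let $C=\gph\hM$, and let $K$ be the graph of $x\mapsto\overline{M_0(x)}$. Note that $\overline K=\overline{\gph M_0}\subset\overline C$. If (c) holds, then $\ri C\subset K\subset\overline C$, which gives (d). If (d) holds, then $\overline K$ is a convex set containing $\gph M$, so $\overline K=\overline C$. The near convexity of $K$ then gives $\ri C\subset K$. For $x\in U$, choose $y_0$ with $(x,y_0)\in\ri C$. For every $y\in\hM(x)$ we have $\{x\}\times[y_0,y)\subset\ri C\subset K$, and hence $y\in\overline{M_0(x)}$. This proves (c). \h

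Part (a) of the next corollary is the theorem of Huy, Nam and Yen.

\begin{Corollary}\label{old} The function $\mu_f$ is nearly convex for every $f\in\cN(D)$ in each of the following cases:
\begin{enumerate}
\item {\rm\bf(\cite[Theorem~5.2]{HNY})} $F$ is nearly convex and $\ri D\cap\ri(\gph F)\ne\emptyset$.
\item $F$ is convex and $\ri D\cap\gph F\ne\emptyset$.
\end{enumerate}
If $\dom M$ has at least two points, the condition $\ri D\cap\gph F\ne\emptyset$ is also necessary.
\end{Corollary}
{\bf Proof.} Let $C$ be the nonempty intersection appearing in (a) or (b). It is convex, and the segment principle gives
\begin{equation}\label{C}
C\subset\gph M_0\subset\gph M\subset\overline C.
\end{equation}
This implies condition (d) of Theorem~\ref{main}. The last assertion holds because \eqref{Q} forces $M_0(x)\ne\emptyset$ for $x\in U$. \h

The next corollary shows that allowing only convex objectives changes just one thing in the exact condition: $M_0$ is replaced by $M$.

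\begin{Corollary} Suppose that $D$ is convex and $\dom M$ has at least two points. Then $\mu_f$ is nearly convex for every proper convex function $f$ with domain $D$ if and only if $\hM(x)\subset\overline{M(x)}$ for all $x\in U$.
\end{Corollary}
{\bf Proof.} For necessity, take $f=\psi+\delta_D$, where $\psi$ runs through the finite convex functions. These functions $\psi$ form the class $\cN(\R^n\times\R^p)$, so Theorem~\ref{main} applies to the pair $(\R^n\times\R^p,M)$ in place of $(D,F)$.

For sufficiency, let $C=\gph\hM$. The section of $\ri C$ over $x\in U$ is $\ri\hM(x)$ by \cite[Theorem~6.8]{r}. It is open and dense in $\hM(x)$, so its intersection with the dense subset $M(x)$ is dense in $\hM(x)$. Thus the pair $(C,M)$ satisfies \eqref{Q}, and we apply Theorem~\ref{main} to $f+\delta_C\in\cN(C)$. \h

\begin{Remark}\label{lift}{\rm Every pair $(D,F)$ can be reproduced with a nearly convex constraint mapping. Put
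\[
D'=D\times\{0\},\qquad F'(x)=\big(F(x)\times\{0\}\big)\cup\big(\R^p\times(0,\infty)\big).
\]
The graph of $F'$ lies between an open half-space and its closure, so $F'$ is nearly convex. We have $\ri D'\cap\ri(\gph F')=\emptyset$, and the mappings \eqref{M} of the new pair are $M(x)\times\{0\}$ and $M_0(x)\times\{0\}$.}
\end{Remark}

\begin{Example}\label{ex}{\rm Let $D=\R^n\times\R^p$, let $G$ be a convex mapping, and let $F(x)$ be any dense subset of $G(x)$ for each $x$. Then \eqref{Q} holds. A simple case is $n=p=1$ and $F(x)=\R\setminus\{x\}$. Applying Remark~\ref{lift} to it gives a nearly convex pair $(D',F')$ that satisfies \eqref{Q} and violates \eqref{QC}. For no $f\in\cN(D')$ is $\epi f\cap(\gph F'\times\R)$ nearly convex, since its projection $\gph F\times\{0\}$ is not.}
\end{Example}

\section{Fenchel Conjugates and Subgradients of Optimal Value Functions}

We next determine when the conjugate formula of \cite[Theorem~6.3]{HNY} holds throughout $\cN(D)$. As in \cite{HNY}, let $F^*=\sigma_{\gph F}$. We call an infimal convolution {\em exact} at a point if its value there is $\infty$ or the defining infimum is attained.

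Condition \eqref{S2} below is the conjugate sum rule for two indicator functions. For closed convex sets it is a known regularity condition; see \cite{BJ}. The theorem shows that the density condition \eqref{S1} is all that must be added to it.

\begin{Theorem}\label{conj} Suppose that $\gph M\ne\emptyset$. Then the formula
\begin{equation}\label{CF}
\mu_f^*(w)=(f^*\s F^*)(w,0),\quad w\in\R^n,
\end{equation}
holds with exact convolution for every $f\in\cN(D)$ if and only if
\begin{gather}
\co(\gph M)\subset\overline{\gph M_0},\label{S1}\\
\sigma_{\gph M}=\sigma_D\s\sigma_{\gph F}\quad\mbox{with exact convolution}.\label{S2}
\end{gather}
\end{Theorem}
{\bf Proof.} Write $z=(x,y)$. For every $f\in\cN(D)$, the definitions give
\begin{equation}\label{weak}
-\infty<\mu_f^*(w)=\sup_{z\in\gph M}\{\la w,x\ra-f(z)\}\le(f^*\s F^*)(w,0).
\end{equation}

We first prove necessity. For $f(z)=\delta_D(z)-\la v,y\ra$ we have $\mu_f^*(w)=\sigma_{\gph M}(w,v)$ and $f^*(\zeta)=\sigma_D(\zeta+(0,v))$. So \eqref{CF} yields \eqref{S2}. Next, fix $z_0\in\co(\gph M)$ and let $f(z)=\|z-z_0\|+b(z)+\delta_D(z)$, where $b=0$ on $\ri D$ and $b=1$ elsewhere. Letting $z\to z_0$ within $\ri D$ shows that $f^*(\zeta)\ge\la\zeta,z_0\ra$ for all $\zeta$. We also have $F^*(-\zeta)\ge-\la\zeta,z_0\ra$. Hence \eqref{CF} gives $\mu_f^*(0)\ge0$, that is, $\inf_{\gph M}f\le0$. By the choice of $f$, this implies $z_0\in\overline{\gph M_0}$.

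For sufficiency, let $f\in\cN(D)$, $g=\co f$, $C=\co(\gph M)$ and $\ell(z)=\la w,x\ra$. By \eqref{weak}, we may assume that $\mu_f^*(w)$ is finite. The set $C\subset\co D$ meets $\ri D$ by \eqref{S1}, so $\ri C\subset\ri D$ by \cite[Corollary~6.5.2]{r}. We have
\[
\sup_C(\ell-g)=\sup_{\ri C}(\ell-g)\le\sup_{\gph M_0}(\ell-f)\le\mu_f^*(w)\le\sup_C(\ell-g).
\]
Here the equality follows from the convexity of $g$ along segments, and the first inequality follows from \eqref{S1} and \eqref{fg}. Thus $\mu_f^*(w)=(g+\delta_C)^*(w,0)$. Since $\ri C$ meets $\ri(\dom g)$, \cite[Theorem~16.4]{r} gives $(g+\delta_C)^*=f^*\s\sigma_{\gph M}$ with exact convolution. Using \eqref{S2}, we find $\zeta_1+\zeta_2+\zeta_3=(w,0)$ such that
\[
\mu_f^*(w)=f^*(\zeta_1)+\sigma_D(\zeta_2)+F^*(\zeta_3)\ge f^*(\zeta_1+\zeta_2)+F^*(\zeta_3).
\]
Together with \eqref{weak}, this proves \eqref{CF} and its exactness. \h

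Under the hypotheses of \cite{HNY}, conditions \eqref{S1} and \eqref{S2} follow from \eqref{C} and \cite[Theorem~6.1]{HNY}, respectively. Both also hold for the pair $(D',F')$ in Example~\ref{ex}, because there $D'\cap\gph F'$ is dense in the subspace $D'$.

For $\bar z=(\bar x,\bar y)\in\gph F$, the coderivative is defined by $u\in D^*F(\bar z)(v)$ if and only if $\la(u,-v),z-\bar z\ra\le0$ for all $z\in\gph F$. Subdifferentials are those of convex analysis. The following corollary extends \cite[Theorem~5.3]{HNY}.

\begin{Corollary} Let $f\in\cN(D)$, and let $\bar z=(\bar x,\bar y)\in\gph M$ satisfy $f(\bar z)=\mu_f(\bar x)$. Under \eqref{S1} and \eqref{S2} we have
\begin{equation}\label{SF}
\partial\mu_f(\bar x)=\bigcup_{(u,v)\in\partial f(\bar z)}\big[u+D^*F(\bar z)(v)\big].
\end{equation}
Under \eqref{S1} alone, and in particular under \eqref{Q}, formulas \eqref{CF} and \eqref{SF} hold with $M$ in place of $F$.
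\end{Corollary}
{\bf Proof.} We have $w\in\partial\mu_f(\bar x)$ if and only if $\mu_f^*(w)\le\la w,\bar x\ra-f(\bar z)$. By Theorem~\ref{conj}, this means that there are $\zeta_1+\zeta_2=(w,0)$ with
\[
\big[f^*(\zeta_1)+f(\bar z)-\la\zeta_1,\bar z\ra\big]+\big[F^*(\zeta_2)-\la\zeta_2,\bar z\ra\big]\le0.
\]
Both brackets are nonnegative. Writing $\zeta_1=(u,v)$, we see that they vanish exactly when $(u,v)\in\partial f(\bar z)$ and $w-u\in D^*F(\bar z)(v)$. This proves \eqref{SF}.

Replacing $F$ by $M$ does not change $M$, $M_0$ or $\mu_f$. It makes \eqref{S2} automatic, since $\gph M\subset D$ and the infimum is attained by assigning the zero vector to $\sigma_D$. Finally, \eqref{Q} gives $\ri(\gph\hM)\subset\overline{\gph M_0}$, which implies \eqref{S1}. \h

\section{Duality Gaps without Qualification Conditions}

In this section, we measure how far $\mu_f$ can be from near convexity when \eqref{Q} fails. By Lemma~\ref{hull}, near convexity means that $\mu_f=\mu_f^{**}$ on $U$. Since $\mu_f^{**}(x)$ is the optimal value of the perturbational dual of problem \eqref{mf}, the difference is a duality gap; compare \cite[Section~7]{HNY}.

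Let $d=\dim\aff(\dom M)$ and $q=\dim\aff(\gph M)-d$, and assume that $d\ge1$. For $x\in U$ define
\begin{align*}
\gamma(x)&=\inf\big\{c\in[0,\infty)\;\big|\;\mu_f(x)\le\mu_f^{**}(x)+c\ \mbox{ for all }f\in\cN_1(D)\big\},\\
e(x)&=\sup\big\{\dist(y,M_0(x))\;\big|\;y\in\hM(x)\big\}.
\end{align*}
Both quantities lie in $[0,\infty]$, and \eqref{Q} says that $e=0$ on $U$. We first compute $\gamma$.

\begin{Theorem}\label{gap} For every $x\in U$ we have
\begin{equation}\label{gapf}
\gamma(x)=\sup\big\{\dist(y,M_0(x))\;\big|\;y\in T(x)\big\}.
\end{equation}
\end{Theorem}
{\bf Proof.} Denote the right-hand side by $\rho$, and recall that $\mu_f^{**}(x)=(\co\mu_f)(x)<\infty$. Letting $c\to\infty$ in Lemma~\ref{probe} gives $\gamma(x)\ge\rho$.

For the reverse inequality, assume that $\rho<\infty$. Let $f\in\cN_1(D)$ and $g=\co f$, and take a real number $\alpha>(\co\mu_f)(x)$. By the definitions of $\co\mu_f$ and $\mu_f$, there are a convex combination $x=\sum_i\lambda_ix_i$ and points $y_i\in M(x_i)$ such that
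\[
\sum_i\lambda_if(x_i,y_i)<\alpha.
\]
The left-hand side is linear in $\lambda$. So, by Lemma~\ref{vertex}, we may assume that the weights are positive and the $x_i$ are affinely independent. If there is only one term, then $\mu_f(x)<\alpha$. Otherwise $y=\sum_i\lambda_iy_i$ belongs to $T(x)$, and $g(x,y)<\alpha$. Take any $y'\in M_0(x)$ and put $y''=(y+y')/2$. Then $(x,y'')\in\ri D$, and the Lipschitz property together with \eqref{fg} gives
\[
f(x,y')-\tfrac12\|y-y'\|\le f(x,y'')=g(x,y'')\le\tfrac12g(x,y)+\tfrac12f(x,y').
\]
Hence $\mu_f(x)\le f(x,y')\le\alpha+\|y-y'\|$. Taking the infimum over $y'$, we get $\mu_f(x)\le\alpha+\rho$. This inequality thus holds in both cases, and letting $\alpha\downarrow(\co\mu_f)(x)$ completes the proof. \h

Our second main result is the quantitative form of Theorem~\ref{main}. If $q=0$, then $T(x)=\hM(x)$ is a singleton for $x\in U$, and so $\gamma=e$. It remains to consider $q\ge1$.

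\begin{Theorem}\label{quant} If $d\ge1$ and $q\ge1$, then
\begin{equation}\label{two}
\sup_U\gamma\le\sup_Ue\le\big(2+\lfloor\log_{d+1}q\rfloor\big)\sup_U\gamma.
\end{equation}
\end{Theorem}
{\bf Proof.} The first inequality follows from \eqref{gapf} and $T(x)\subset\hM(x)$. For the second, we may assume that $\ve=\sup_U\gamma$ is finite. Then \eqref{eps} holds by Theorem~\ref{gap}. For $x\in U$, the set $\hM(x)$ lies in the section of $\aff(\gph M)$ over $x$, which has dimension $q$. By Lemma~\ref{T} and Carath\'eodory's theorem, each of its points is a convex combination of at most $q+1$ points of $M(x)\cup T(x)$. Put $B=d+1$ and $m=1+\lfloor\log_Bq\rfloor$. Then $B^m\ge q+1$, and Theorem~\ref{key} gives $e(x)\le(m+1)\ve$. \h

We now examine the constants in \eqref{two}. The last construction in the proof adapts the entropy examples of \cite{CP,DHR1}.

\begin{Proposition} Fix $d,q\ge1$. The first inequality in \eqref{two} can hold with both sides equal to $1$. The least constant $K(d,q)$ for which $\sup_Ue\le K(d,q)\sup_U\gamma$ always holds satisfies
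\[
\max\{2,\log_{d+1}q\}\le K(d,q)\le2+\lfloor\log_{d+1}q\rfloor.
\]
In particular, $K(d,q)=2$ for $q\le d$. These statements remain true if only nearly convex mappings $F$ are admitted.
\end{Proposition}
{\bf Proof.} We give three examples with $n=d$, $p=q$ and $U=\R^d$, in which $\gph M$ has nonempty interior. The last assertion then follows from Remark~\ref{lift}, since that construction preserves $d$, $q$, $e$ and, by \eqref{gapf}, $\gamma$.

First, let $D=\R^d\times\R^q$, $F(0)=\{y\mid\|y\|\ge1\}$, and $F(x)=\R^q$ for $x\ne0$. Then $T(0)=\R^q$, so $\gamma(0)=e(0)=1$. Both functions vanish elsewhere.

Second, let $\ell(y)$ be the first coordinate of $y$ and put
\[
D=\R^d\times\{\ell\ge0\},\qquad F(0)=\{\ell=0\}\cup\{\ell\ge2\},\qquad F(x)=\{\ell\ge1\}\ \mbox{ for }x\ne0.
\]
Then $M_0(0)=\{\ell\ge2\}$ and $e(0)=2$. The points of $T(0)$ are formed over nonzero parameters, so $T(0)\subset\{\ell\ge1\}$. For $x\ne0$ we have $T(x)\subset\{\ell\ge0\}$ and $M_0(x)=\{\ell\ge1\}$. Thus $\gamma\le1$, and $K(d,q)\ge2$.

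Third, let $q\ge2$ and $B=d+1$. Put $\theta(t)=-t\log_Bt$, with $\theta(0)=0$, and let $H(s)=\sum_i\theta(s_i)$ on the simplex $\Delta=\{s\in\R^q_+\mid\sum_is_i=1\}$. Since $\theta$ is subadditive, every convex combination of at most $B$ points $s^j\in\Delta$ satisfies
\begin{equation}\label{ent}
H\Big(\sum_j\lambda_js^j\Big)\le\sum_{i,j}\theta(\lambda_js^j_i)=\sum_j\lambda_jH(s^j)+\sum_j\theta(\lambda_j)\le\sum_j\lambda_jH(s^j)+1.
\end{equation}
Let $u=q^{-1/2}(1,\dots,1)$ and $R>0$. Take $D=\R^d\times\R^q$ and the constant mapping
\[
F(x)=S=\{Rs+tu\mid s\in\Delta,\ t\ge H(s)\}.
\]
Each $y\in T(x)$ is a convex combination of at most $B$ points of $S$, so $y+u\in S$ by \eqref{ent}. Hence $\gamma\le1$. Since $H$ vanishes at the vertices of $\Delta$, the barycenter $\bar s$ of $\Delta$ satisfies $R\bar s\in\co S=\hM(x)$. As $u$ is a unit vector orthogonal to $\Delta-\bar s$, we get
\[
e(x)^2\ge\dist(R\bar s,S)^2=\min_{s\in\Delta}\big\{R^2\|s-\bar s\|^2+H(s)^2\big\}.
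\]
By the continuity of $H$, the minimum tends to $H(\bar s)^2=(\log_Bq)^2$ as $R\to\infty$. Therefore $K(d,q)\ge\log_{d+1}q$. \h

\section{Optimal Value Functions in Locally Convex Spaces}

We conclude with the exact form of \cite[Theorem~4.4(b)]{LMNW}. Let $X$ and $Y$ be nontrivial real Hausdorff locally convex spaces. Following \cite{LMNW}, call a set $\Omega$ {\em int-nearly convex} if $C\subset\Omega\subset\overline C$ for a convex set $C$ with nonempty interior. The term applies to functions and mappings through their epigraphs and graphs. As in Lemma~\ref{hull}(a), this property is equivalent to $\emptyset\ne\inte(\co\Omega)\subset\Omega$. It implies that $\inte\Omega=\inte(\co\Omega)$ and that the segment principle holds with interiors.

\begin{Lemma}\label{inthull} An extended-real-valued function $\ph$ on a locally convex space is int-nearly convex if and only if it is bounded above on a nonempty open set and $\ph=\co\ph$ on $W=\inte(\co(\dom\ph))$. In this case, $\ph$ is either finite and continuous on $W$ or identically $-\infty$ on $W$.
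\end{Lemma}
{\bf Proof.} Both conditions force $\ph$ to be bounded above on a nonempty open set, so assume this. The convex function $g=\co\ph$ is then either proper and continuous on $W$ or identically $-\infty$ on $W$; see \cite[Sections~2.1--2.2]{Z}. Thus $\{(z,\lambda)\in W\times\R\mid g(z)<\lambda\}$ is a nonempty open subset of $\co(\epi\ph)$. It contains $\inte(\epi g)$, so it equals $\inte(\co(\epi\ph))$. It lies in $\epi\ph$ exactly when $\ph=g$ on $W$. \h

Let $D\subset X\times Y$ be int-nearly convex and let $F\colon X\tto Y$ be arbitrary. Define $M$ and $M_0$ by \eqref{M} with $\inte D$ in place of $\ri D$, and put $U=\inte(\co(\dom M))$. Now let $\cN(D)$ denote the class of proper int-nearly convex functions with domain $D$. By Lemma~\ref{inthull} and its proof, \eqref{fg} holds with interiors, and so does \eqref{test} when $\psi$ is continuous.

\begin{Theorem}\label{lcs} The following assertions are equivalent:
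\begin{enumerate}
\item $\mu_f$ is int-nearly convex for every $f\in\cN(D)$.
\item Condition \eqref{Q} holds, and there exists $(x_0,y_0)\in\gph M_0$ such that, for every neighborhood $W$ of $y_0$, the set $M^{-1}(W)=\{x\mid M(x)\cap W\ne\emptyset\}$ is a neighborhood of $x_0$.
\end{enumerate}
\end{Theorem}
{\bf Proof.} Assume (b) and let $f\in\cN(D)$. By \eqref{fg}, $f$ is bounded above on a neighborhood $O\times W$ of $(x_0,y_0)$. Then $\mu_f$ is bounded above on the neighborhood $O\cap M^{-1}(W)$ of $x_0$. The proof of (c)$\Rightarrow$(a) in Theorem~\ref{main} derives the equality $\mu_f=\co\mu_f$ on $U$ from \eqref{Q}, \eqref{fg} and the segment principle alone, so it applies here. Lemma~\ref{inthull} now gives (a).

Assume (a). Taking $f=\delta_D$ shows that $U\ne\emptyset$. Hence Section~3 applies with $V=X$. Fix a continuous seminorm $\|\cdot\|$ on $Y$. By the Hahn--Banach theorem, the affine mapping $a$ in the proof of Lemma~\ref{probe} can be chosen continuous, and then the function constructed there belongs to $\cN(D)$. By (a) and Lemma~\ref{inthull}, condition \eqref{eps} holds with $\ve=0$. Lemma~\ref{T} and Theorem~\ref{key} with $B=2$ give
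\[
\dist(y,M_0(x))=0\quad\mbox{for all }x\in U\mbox{ and }y\in\hM(x).
\]
Since the continuous seminorm was arbitrary, \eqref{Q} follows.

In particular, we can choose $x_0\in U$ and $y_0\in M_0(x_0)$. Given a neighborhood $W$ of $y_0$, take a continuous seminorm with $\{y\mid\|y-y_0\|<1\}\subset W$, and let $f(x,y)=\|y-y_0\|+\delta_D(x,y)$. Then $\mu_f(x_0)=0$, and $\mu_f$ is continuous at $x_0$ by Lemma~\ref{inthull}. The set $\{x\mid\mu_f(x)<1\}$ is therefore a neighborhood of $x_0$, and it is contained in $M^{-1}(W)$. \h

\begin{Corollary}{\rm\bf(\cite[Theorem~4.4(b)]{LMNW})} If $F$ is int-nearly convex and $\inte D\cap\inte(\gph F)\ne\emptyset$, then $\mu_f$ is int-nearly convex for every $f\in\cN(D)$.
\end{Corollary}
{\bf Proof.} The open convex set $C=\inte D\cap\inte(\gph F)$ satisfies \eqref{C}. Its projection onto $X$ is open, convex and dense in $\dom M$, so it equals $U$. Given $x\in U$ and $y\in\hM(x)$, choose $y'$ with $(x,y')\in C$. Then $[y',y)\subset M_0(x)$, which proves \eqref{Q}. Any point of $C$ can serve as $(x_0,y_0)$ in Theorem~\ref{lcs}(b). \h

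\end{document}
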